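# Oracle-Efficient Hybrid Learning at the Minimax Rate for Every Constrained Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid online learning, features are i.i.d. from an unknown distribution and labels are adversarial. Okoroafor, Kleinberg and Kim (2026) require the adversary to choose each round's labeling function from a class $\mathcal R$. Their oracle-efficient regret bound grows with the complexity of both $\mathcal R$ and the hypothesis class $\mathcal H$. Later work removes the dependence on $\mathcal R$, but still pays for all of $\mathcal H$ and so gains nothing from the constraint.

We determine what the constraint is worth. Let $d$ be the largest size of a set that is shattered by $\mathcal H$ and on which two members of $\mathcal R$ disagree at every point. For every pair of binary classes with $1\le d\le T$, the minimax regret is $\sqrt{dT}$ up to logarithmic factors, and an oracle-efficient algorithm attains it. The algorithm sees only the realized labels and knows only one member of $\mathcal R$. The number $d$ never exceeds the VC dimension of $\mathcal H$, and it can be constant when both classes have infinite VC dimension. It follows that the mutual VC dimension does not characterize the regret. For real-valued classes and convex Lipschitz losses we prove a similar upper bound when the labeling functions are revealed. Our learners are improper, and we show that this is necessary.

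## 1 Introduction

The difficulty of sequential prediction depends on who generates the data. With independent samples, one call to an empirical risk minimization oracle learns any class of finite VC dimension. With adversarial data, even thresholds cannot be learned. The hybrid model of Lazaric and Munos (2009) lies between these cases: features are sampled independently, and an adversary supplies the labels.

Okoroafor, Kleinberg and Kim (2026), whom we abbreviate OKK, introduced a version in which the adversary's labeling functions come from a fixed class $\mathcal R$. Their main theorem gives an oracle-efficient learner whose regret, with probability $1-\delta$, is

$$O\Big(T\,\mathsf{rad}_T(\ell\circ\mathcal H\times\mathcal R)+LT\,\mathsf{rad}_T(\mathcal H)+L\sqrt{T\log(T/\delta)}\Big).\tag{1}$$

Buzaglo and Hazan (2026) then obtained oracle-efficient regret $\tilde O(\sqrt{T\,\mathrm{VC}(\mathcal H)})$ for binary classes with no constraint at all.

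Neither bound goes below the complexity of $\mathcal H$, however weak the adversary is. This paper finds the correct dependence on the pair $(\mathcal H,\mathcal R)$ and attains it with an oracle-efficient algorithm.

### 1.1 Problem Formulation

Let $\mathcal H,\mathcal R\subseteq[0,1]^{\mathcal X}$ be nonempty. Let $\ell:[0,1]^2\to\mathbb R$ be convex and $L$-Lipschitz in its first argument, and let $\mathcal D$ be an unknown distribution on $\mathcal X$. Round $t=1,\dots,T$ has three steps.

1. The learner chooses a predictor $h_t:\mathcal X\to[0,1]$.
2. The adversary sees $h_t$ and the whole past, and chooses $r_t\in\mathcal R$.
3. A fresh $x_t\sim\mathcal D$ is drawn, and the learner pays $\ell(h_t(x_t),r_t(x_t))$.

With *function feedback*, the model of OKK, the learner then sees $x_t$ and the function $r_t$. With *label feedback* it sees only $x_t$ and $r_t(x_t)$. In both cases we bound the same quantity as (1):

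$$\mathrm{Reg}(T)=\sum_{t=1}^T\ell(h_t(x_t),r_t(x_t))-\inf_{h\in\mathcal H}\sum_{t=1}^T\ell(h(x_t),r_t(x_t)).$$

Throughout, $T\ge3$ and $\delta\in(0,1)$. We make the usual measurability assumptions on the classes.

### 1.2 Overview of Results

Define the *disagreement dimension* of the pair by

$$d=\mathrm{dis}(\mathcal H,\mathcal R)=\sup_{r,r'\in\mathcal R}\ \dim\big(\mathcal H|_{\{x:\,r(x)\ne r'(x)\}}\big).$$

Here $\dim$ is the VC dimension for binary classes and the pseudo-dimension in general. Our main result bounds the regret by this number alone.

**Theorem 1.1.** *Let $\mathcal H,\mathcal R\subseteq\{0,1\}^{\mathcal X}$ and $\ell(a,y)=|a-y|$. There is a learner with label feedback, given $T$, $\delta$, $d$ and one function $r_0\in\mathcal R$, such that for every $\mathcal D$ and every adversary, with probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\le O\Big(\sqrt{T\,(d+\log(e/\delta))}\ \log^7T\Big).$$

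*It uses $O(T^2)$ time per round and $T^2$ calls in total to a linear optimization oracle for $\mathcal H$.*

These are the resources that OKK use. The bound is optimal up to logarithms for each individual pair of classes.

**Theorem 1.2.** *For every pair of binary classes and the absolute loss, there are a distribution and an adversary against which every learner has $\mathbb E\,\mathrm{Reg}(T)\ge\frac14\sqrt{T\min\{d,T\}}$. This holds even with function feedback and known $\mathcal D$.*

As an example, let $\mathcal X=\mathbb N\times\mathbb R^m$, where the first coordinate names a user. Let $\mathcal H$ assign a separate homogeneous halfspace to each user. In each round, let the adversary choose any $j$ users and change a base labeling $r_0$ arbitrarily on their points. Both classes have infinite VC dimension, so the earlier bounds are linear in $T$ for the worst $\mathcal D$. Here $d=2jm$, and the regret is $\tilde\Theta(\sqrt{jmT})$.

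OKK ask whether the mutual VC dimension of Hu and Peale (2023) characterizes hybrid learning. For the regret above, the two theorems show that $d$ is the characterizing quantity. Section 4 gives a pair with mutual VC dimension one and linear regret.

Our last result is stated in the full generality of (1).

**Theorem 1.3.** *Let $\mathcal H,\mathcal R\subseteq[0,1]^{\mathcal X}$, and let $\ell$ be convex and $L$-Lipschitz in its first argument. There is a learner with function feedback, using $O(T)$ time per round and no oracle calls, such that with probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\le O(L)\cdot\min\Big\{T\,\mathsf{rad}_T(\mathcal H)+\sqrt{T\log(T/\delta)},\ \ \sqrt{T\,(d+\log(e/\delta))}\,\log^2T\Big\}.$$

The first entry of the minimum is (1) with its first term removed. Theorem 1.3 is much easier than Theorem 1.1, because function feedback lets the learner treat each point of $\mathcal X$ separately.

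The predictors of OKK lie in $\mathrm{conv}(\mathcal H)$, which their application to games requires. Ours do not. Proposition 4.2 shows that no learner confined to $\mathrm{conv}(\mathcal H)$ has sublinear regret in terms of $d$.

### 1.3 Technical Overview

Normalize so that $r_0\equiv0$, and call a round positive if its label is $1$. The class $\mathcal H$ is simple on each set $\{r=1\}$, but it may fit anything on the negative points. Symmetric noise on all past points, as in Gaussian follow-the-perturbed-leader, can therefore raise the potential by $\Omega(T)$.

We instead give each past label a random nonnegative weight, and we randomize only about $\sqrt{dT}$ of the labels. We also bias the current prediction toward $0$. A positive round then costs at most a multiple of the *sensitivity* at $x_t$, which is the probability that nearly optimal hypotheses disagree there. A negative round earns a *rebate*.

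On the observed sample, log-concavity and an entropy bound control the total sensitivity of every set on which $\mathcal H$ has dimension $d$. The difficulty is to pass to $\mathcal D$, since neither class need satisfy uniform convergence. We show that the nearly optimal hypotheses can be recovered from a code for the labels. The code lists the leader on a fixed simple region, together with a set of exceptions. It can be long, but only when the rebate is large enough to pay for it. Points of weight zero then serve as a held-out sample for all codes at once.

Finally, the adversary's set $\{r_t=1\}$ has no short code and may avoid the whole sample. We encode the level sets of the sensitivity instead, and test the worst $r$ for each one. A hypercontractive inequality shows that fixing the held-out sample changes the sensitivities little.

### 1.4 Technical Preliminaries

**Complexity Measures.** We write $\mathsf{rad}_T(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1T\sum_t\sigma_tf(x_t)$, with independent uniform signs $\sigma_t$ and $x_t\sim\mathcal D$. The class $\ell\circ\mathcal H\times\mathcal R$ consists of the functions $x\mapsto\ell(h(x),r(x))$. The mutual VC dimension is the largest size of a set shattered by both classes.

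**Linear Optimization Oracle.** Given points $x_i$ and real weights $w_i$, the oracle returns a maximizer of $\sum_iw_ih(x_i)$ over $\mathcal H$.

**Notation.** We write $\mathcal Df=\mathbb E_{x\sim\mathcal D}f(x)$. The letter $C$ denotes a universal constant that may change between occurrences. We fix

$$\Lambda=\lceil\ln T\rceil,\qquad W=\sqrt{T(d+\ln(e/\delta))},\qquad u=\ln(16T\Lambda/\delta).$$

Our bounds in terms of $d$ are trivial unless $W\le T$, so we assume this when proving them. Then $u\le CW$. Let $K$ be the power of two with $T/W\le K<2T/W$, so that $Kd\le2W$.

### 1.5 Comparison to Prior Work

Lazaric and Munos (2009) and Wu et al. (2023) obtained near-optimal rates for unconstrained adversaries with inefficient algorithms. Wu, Sima and Szpankowski (2024) gave an oracle-efficient rate of $\tilde O(T^{3/4})$ for VC classes. Buzaglo and Hazan (2026) reached $\tilde O(\sqrt{T\,\mathrm{VC}(\mathcal H)})$, and Okoroafor (2026) proved a high-probability version. Voitovych et al. (2026) treat smoothed features and real-valued classes. All these bounds depend on the complexity of $\mathcal H$ over the whole domain. For an unconstrained adversary $d=\mathrm{VC}(\mathcal H)$, and the bound of Buzaglo and Hazan then has fewer logarithms than Theorem 1.1. Our gain is the replacement of $\mathrm{VC}(\mathcal H)$ by $d$.

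Our proof owes the most to two papers. From Buzaglo and Hazan we take the reduction of regret to disagreement among near-leaders. We also take their idea of describing the near-leaders by the leader and a few exceptional points, and validating on held-out points. Their description lists every sample point of disagreement, which here can be the entire sample. From Banihashem and Hajiaghayi (2026) we take the combination of log-concave winning probabilities with a mutual information bound.

The algorithm is a form of follow-the-perturbed-leader (Kalai and Vempala, 2005) with sparse Bayesian bootstrap weights (Rubin, 1981). Penalizing the current point is reminiscent of the forward algorithm (Azoury and Warmuth, 2001). Approximating a level set by a sampled vote follows Schapire et al. (1998).

Comparative learning (Hu and Peale, 2023) first showed that a pair of unlearnable classes can be jointly learnable. There the labeling function is fixed, and the benchmark in the statistical setting is the population loss.

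## 2 Oracle-Efficient Hybrid Learning from Labels

Section 2.1 presents the algorithm and bounds its expected cost in each round. Section 2.2 deduces Theorem 1.1.

We first replace every $h$ and $r$ by $h\oplus r_0$ and $r\oplus r_0$, and every prediction $a$ at $x$ by $|a-r_0(x)|$. Losses and $d$ are unchanged. The oracle is simulated by multiplying each weight by $1-2r_0(x)$. So we may assume $r_0\equiv0$, and then $\mathcal H$ has VC dimension at most $d$ on every set $\{r=1\}$. With $y_t=2r_t(x_t)-1$,

$$\mathrm{Reg}(T)=\max_{h\in\mathcal H}\sum_ty_th(x_t)-\sum_ty_th_t(x_t).$$

### 2.1 In-Expectation Guarantee using a Pessimistic Bootstrap

Set $q=c_0\Lambda^{-6}$ and $\varepsilon=\Lambda^4W/T$, where $c_0\le1/16$ is a universal constant chosen below. Theorem 1.1 is trivial if $\varepsilon>1/2$, so assume $\varepsilon\le1/2$.

> **Algorithm 1: Hybrid Learner via Pessimistic Bootstrap**
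>
> In round $t$, let $h_t$ be the average of $T$ independent votes, each formed as follows.
>
> 1. For each $i<t$, independently draw $\kappa_i\sim\mathrm{Bernoulli}(q)$ and $b_i\sim\mathrm{Exp}(1)$. With probability $1-\varepsilon$ set $z_i=y_i$. Otherwise let $z_i$ be a uniform sign. Put $\theta_i=\kappa_ib_iz_i$.
> 2. Let $\tau$ be the maximum of two independent $\mathrm{Exp}(1)$ variables.
> 3. The vote at a point $x$ is $h(x)$, where $h\in\mathcal H$ maximizes $\sum_{i<t}\theta_ih(x_i)-\tau h(x)$.

Evaluating $h_t(x_t)$ takes $T$ oracle calls and $O(T^2)$ time.

Write $\langle\theta,h\rangle=\sum_i\theta_ih(x_i)$, and call a maximizer a *leader*. The *margin* at $x$ is

$$m_\theta(x)=\max_{h(x)=1}\langle\theta,h\rangle-\max_{h(x)=0}\langle\theta,h\rangle\in[-\infty,\infty].$$

For $0<m<\infty$ let $\psi(m)=e^{-m}(1-e^{-m})$ and $\chi(m)=me^{-m}$. Let both be zero for all other $m$. In round $t$, the mean vote, the sensitivity and the rebate are

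$$p_t(x)=\mathbb E_\theta\big(1-e^{-m_\theta(x)_+}\big)^2,\qquad s_t(x)=\mathbb E_\theta\, e^{-|m_\theta(x)|},\qquad v_t(x)=\mathbb E_\theta\,\psi(m_\theta(x)).$$

These functions are determined by the past features and labels. All lemmas in this section are proved in Appendix A.

**Lemma 2.1 (Potential).** *For every sequence of features and labels,*

$$\max_h\sum_ty_th(x_t)-\sum_ty_tp_t(x_t)\le2\varepsilon T+\sum_t\big(3r_t(x_t)s_t(x_t)-v_t(x_t)\big).$$

For $f\ge0$ let $\|f\|_{\mathcal R}=\sup_{r\in\mathcal R}\mathcal D(rf)$. The next theorem bounds the expectation of each summand for every choice of $r_t$.

**Theorem 2.2.** *For a suitable universal $c_0$, with probability at least $1-\delta/2$, every $t\ge2$ satisfies*

$$3\|s_t\|_{\mathcal R}-\mathcal Dv_t\le C\Lambda^6W/(t-1).$$

Its proof uses five more lemmas. The first provides regions that appear only in the analysis. It also holds for real-valued classes.

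**Lemma 2.3 (Simple regions).** *There are sets $F_1\subseteq F_2\subseteq\cdots$, depending only on $\mathcal D$, $\mathcal R$ and $r_0$, such that $\dim(\mathcal H|_{F_k})\le kd$ and $\mathcal D(\{r\ne r_0\}\setminus F_k)\le2/k$ for all $r\in\mathcal R$.*

Now fix $n=t-1$ and the data $(x_i,y_i)_{i\le n}$. Expectations are over auxiliary randomness, with the data held fixed, unless stated otherwise. Let $m_i$ be the margin at $x_i$ after $\theta_i$ is set to zero. It is independent of $(\kappa_i,b_i,z_i)$, and $m_\theta(x_i)=m_i+\theta_i$. Define

$$\alpha_i=\mathbb E\,\chi(-y_im_i),\qquad\beta_i=\mathbb E\,e^{-|m_i|}.$$

**Lemma 2.4 (Sensitivity on the sample).** *If $I\subseteq[n]$ and $\mathcal H$ has VC dimension at most $V$ on $\{x_i:i\in I\}$, then*

$$\sum_{i\in I}\alpha_i\le C\sqrt{V|I|/q},\qquad\sum_{i\in I}\beta_i\le C\sqrt{V|I|/q}+\frac{20V\Lambda}{q\varepsilon}.$$

A *draw* consists of $(\kappa,b,z)$ as in Algorithm 1 and an independent $\rho\sim\mathrm{Exp}(1)$. Its *truncated margin* is the function equal to $m_\theta(x)$ where $|m_\theta(x)|\le\rho$, and to a special symbol elsewhere. Note that $s_t(x)=\Pr(|m_\theta(x)|\le\rho)$.

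We couple draws with a *held-out set* $P\subseteq[n]$, which contains each index independently with probability $\gamma=1/(4\Lambda^2)$. Given $P$, set $\kappa_i=0$ on $P$, and draw $\kappa_i\sim\mathrm{Bernoulli}(q/(1-\gamma))$ independently off $P$. The unconditional law of a draw is unchanged.

Let $F=F_K$. A *code* is a pair $(g,J)$, where $g$ is the restriction of a hypothesis to $\{x_i\in F:i\notin P\}$ and $J\subseteq[n]$. Its length is

$$\mathrm{len}(g,J)=\Lambda(2W+|J|)+1.$$

To decode it, give each $i\notin P$ the sign $2g(x_i)-1$ if $x_i\in F$, and $-1$ otherwise. Reverse the signs on $J$. Use the resulting signs in place of $z$, and output the truncated margin. Decoding uses $(P,\kappa,b,\rho)$ and the features outside $P$. It uses neither the labels nor the features in $P$.

**Lemma 2.5 (Encoding).** *The lengths satisfy $\sum_{(g,J)}e^{-\mathrm{len}(g,J)}\le1$. Every draw has a code that decodes to its truncated margin, and these codes can be chosen so that*

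$$\mathbb E|J|\le q\varepsilon n+q\,\big|\{i:y_i=1,\ x_i\notin F\}\big|+q\sum_{i\le n}\alpha_i.$$

**Lemma 2.6 (Validation).** *Let $\Xi$ be randomness that includes $P$ and is independent of the data. Suppose that $\Xi$ and $(x_i)_{i\notin P}$ determine a finite indexed family of functions $f:\mathcal X\to[0,1]$ with lengths satisfying $\sum e^{-\mathrm{len}(f)}\le1$. With probability at least $1-2e^{-u}$ over the features, every rule that selects a member $f$ using $\Xi$ and all the data satisfies*

$$\mathbb E\sum_{i\in P}f(x_i)\le4\gamma n\,\mathbb E\,\mathcal Df+\mathbb E\,\mathrm{len}(f)+u+1,\tag{2}$$

$$\tfrac14\gamma n\,\mathbb E\,\mathcal Df\le\mathbb E\sum_{i\in P}f(x_i)+\mathbb E\,\mathrm{len}(f)+u+1.\tag{3}$$

**Lemma 2.7 (Fixing the held-out set).** *Every $\phi:\{0,1\}^n\to[0,1]$ satisfies*

$$\mathbb E\big(\mathbb E[\phi(\kappa)\mid P]-e^2\,\mathbb E\phi(\kappa)\big)_+\le9/T.$$

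*Proof of Theorem 2.2.* Until the last sentence, the constants do not depend on $c_0$.

Given everything before $x_t$ is drawn, the event $\{y_t=1,\ x_t\notin F_k\}$ has probability at most $2/k$. By Lemma A.3, for each $k\in\{1,2,4,\dots,K\}$, except with probability $e^{-u}$,

$$|\{t\le T:y_t=1,\ x_t\notin F_k\}|\le4T/k+u\le CT/k.\tag{4}$$

For each $n$ we will apply Lemma 2.6 to $2\Lambda+2$ families. The total failure probability is at most $8T\Lambda e^{-u}=\delta/2$. Assume that nothing fails, fix $n=t-1$, and write $s=s_t$ and $v=v_t$.

*Step 1: the rebate pays for the code.* Split the positive indices according to whether $x_i$ lies in $F_1$, in $F_{2k}\setminus F_k$ for a power of two $k<K$, or outside $F$. By (4), the last group has at most $CW$ indices, and each has $\alpha_i\le1$. In each of the other $O(\Lambda)$ groups, the VC dimension times the size is at most $CdT$. Lemma 2.4 gives

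$$q\sum_{i:\,y_i=1}\alpha_i\le C\Lambda\sqrt q\,W\le CW.$$

For the negative indices, $\alpha_i=\mathbb E\chi(m_i)$. We have $\chi(m)\le(1+m)\psi(m)$ for $m>0$, and $\chi(m)\le\Lambda/T$ for $m\ge\Lambda$. Hence $\chi\le2\Lambda\psi+\Lambda/T$.

Let $\mathcal L$ be the mean length of the code of a draw, and let $\Psi=\sum_{i\le n}\mathbb E\psi(m_i)$. Since $q\varepsilon T\le W$, Lemma 2.5 gives

$$\mathcal L\le C\Lambda W+2q\Lambda^2\Psi.\tag{5}$$

To each code attach the function $f=(1-e^{-m})\mathbf 1\{0<m\le\rho\}$ of its decoded margin $m$. Select the code of the draw, so that $\mathbb E\,\mathcal Df=\mathcal Dv$. For $i\in P$ we have $m_\theta(x_i)=m_i$, and the event $i\in P$ is independent of $(m_i,\rho)$. So (2) reads

$$\gamma\Psi\le4\gamma n\,\mathcal Dv+\mathcal L+u+1.$$

Substitute this into (5) and use $2q\Lambda^2/\gamma\le1/2$. Rearranging gives

$$\mathcal L\le C\Lambda W+16q\Lambda^2n\,\mathcal Dv.\tag{6}$$

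*Step 2: level sets of the sensitivity.* Let $s^P(x)=\Pr(|m_\theta(x)|\le\rho\mid P)$. For each $\lambda\in\{2^{-j}:0\le j\le2\Lambda\}$, take $N=16\Lambda/\lambda$ draws that are independent given $P$. Let $A_\lambda$ be the set of points $x$ at which at least $8\Lambda$ of them have $|m_\theta(x)|\le\rho$. For every $x$, Chernoff bounds give

$$\Pr(x\in A_\lambda\mid P)\ge\tfrac12\ \text{ if }s^P(x)\ge\lambda,\qquad\Pr(x\in A_\lambda\mid P)\le\tfrac1T\ \text{ if }s^P(x)<\lambda/8.\tag{7}$$

Pointwise, $s^P\le1/T+\sum_\lambda2\lambda\mathbf 1\{s^P\ge\lambda\}$. Average over $P$, and use (7) and the convexity of $\|\cdot\|_{\mathcal R}$, to obtain

$$\|s\|_{\mathcal R}\le\frac1T+4\sum_\lambda\lambda\,\mathbb E\|\mathbf 1_{A_\lambda}\|_{\mathcal R}.\tag{8}$$

*Step 3: validating a level set.* Fix $\lambda$. Every $N$-tuple of codes, one for each draw, defines a set $A$ by the same counting rule. By a fixed rule choose $r_A\in\mathcal R$ with $\mathcal D(r_A\mathbf 1_A)\ge\frac12\|\mathbf 1_A\|_{\mathcal R}$. Attach to the tuple the function $f=r_A\mathbf 1_A$ and the sum of its $N$ lengths.

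This family satisfies the hypotheses of Lemma 2.6. Select the codes of the $N$ draws, for which $A=A_\lambda$. Then (3) gives

$$\tfrac18\gamma n\lambda\,\mathbb E\|\mathbf 1_{A_\lambda}\|_{\mathcal R}\le\lambda\,\mathbb E\sum_{i\in P}f(x_i)+16\Lambda\mathcal L+u+1.\tag{9}$$

For $i\in P$ we have $s^P(x_i)=\mathbb E[e^{-|m_i|}\mid P]$, and therefore

$$\lambda f(x_i)\le8e^2r_A(x_i)\beta_i+8\big(\mathbb E[e^{-|m_i|}\mid P]-e^2\beta_i\big)_++\mathbf 1\{x_i\in A_\lambda,\ s^P(x_i)<\lambda/8\}.$$

Sum the right side over all $i\le n$. Lemma 2.4 with $I=\{i:r_A(x_i)=1\}$ bounds the first sum, whichever $r_A$ was chosen. The second sum has expectation at most $72$, by Lemma 2.7 with $\phi(\kappa)=\mathbb E[e^{-|m_i|}\mid\kappa]$. The third has expectation at most $1$, by (7). Thus

$$\lambda\,\mathbb E\sum_{i\in P}f(x_i)\le C\Big(\frac W{\sqrt q}+\frac{d\Lambda}{q\varepsilon}\Big).\tag{10}$$

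*Step 4: choosing $c_0$.* Combine (6), (8), (9) and (10), and recall that $1/\gamma=4\Lambda^2$. For a universal $C_1$,

$$\|s\|_{\mathcal R}\le\frac{C\Lambda^3}n\Big(\frac W{\sqrt q}+\frac{d\Lambda}{q\varepsilon}+\Lambda^2W\Big)+C_1q\Lambda^6\,\mathcal Dv.$$

With $c_0=\min\{1/16,\,1/(3C_1)\}$, the last term is at most $\mathcal Dv/3$, and the bracket is $O(\Lambda^3W)$ because $dT\le W^2$. ∎

### 2.2 Proof of Theorem 1.1

By Lemma 2.1,

$$\mathrm{Reg}(T)\le2\varepsilon T+\sum_t|h_t(x_t)-p_t(x_t)|+\sum_t\big(3r_t(x_t)s_t(x_t)-v_t(x_t)\big).$$

The first term equals $2\Lambda^4W$.

Given the past and $x_t$, the value $h_t(x_t)$ is an average of $T$ independent bits with mean $p_t(x_t)$. So each term of the first sum has conditional mean at most $1/\sqrt T$. By the Azuma–Hoeffding inequality, this sum is $O(W)$ except with probability $\delta/4$.

Each term of the second sum lies in $[-1,3]$. Given everything before $x_t$ is drawn, its mean is at most $3\|s_t\|_{\mathcal R}-\mathcal Dv_t$. By Azuma–Hoeffding and Theorem 2.2, except with probability $3\delta/4$, this sum is at most

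$$O(W)+3+\sum_{n=1}^{T-1}C\Lambda^6W/n=O(\Lambda^7W).$$

Adding the three bounds proves the theorem. ∎

If the adversary cannot see the current round's random draws, one vote per round suffices, because $y_t(p_t-h_t)(x_t)$ is then a martingale difference. The learner then makes only $T$ oracle calls in total.

## 3 Real-Valued Classes with Function Feedback

*Proof of Theorem 1.3.* Subtract $\min_a\ell(a,y)$ from $\ell(\cdot,y)$, which does not change the regret, and rescale so that $L=1$. Then $0\le\ell\le1$.

The learner runs online gradient descent separately at every point. It starts from $h_1\equiv0$ and sets

$$h_{t+1}(x)=\mathrm{clip}_{[0,1]}\big(h_t(x)-T^{-1/2}\,\partial_1\ell(h_t(x),r_t(x))\big),$$

where $\partial_1\ell\in[-1,1]$ is a subgradient. The value $h_t(x_t)$ is computed by replaying $r_1,\dots,r_{t-1}$ at $x_t$.

Let $o(x)=\min_a\sum_t\ell(a,r_t(x))$. The gradient descent bound of Zinkevich (2003) gives $\sum_t\ell(h_t(x),r_t(x))\le o(x)+\sqrt T$ for every $x$. Integrate over $\mathcal D$ and apply Azuma–Hoeffding. Except with probability $\delta/4$,

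$$\sum_t\ell(h_t(x_t),r_t(x_t))\le\mathcal Do+C\sqrt{T\ln(e/\delta)}.\tag{11}$$

It remains to show that no hypothesis has realized loss far below $\mathcal Do$. Every $h$ satisfies $\sum_t\mathcal D\,\ell(h,r_t)\ge\mathcal Do$. So Lemma A.5, with failure probability $\delta/4$, gives the first entry of the minimum.

For the second entry, fix $r_0\in\mathcal R$ and take the regions of Lemma 2.3. Choosing $a$ to minimize $\ell(\cdot,r_0(x))$ shows that $o(x)\le\sum_t\mathbf 1\{r_t(x)\ne r_0(x)\}$. Outside $F_K$, therefore, $o$ has integral at most $2T/K\le2W$, while realized losses are nonnegative.

Partition $F_K$ into layers: $F_1$, with index $k=1$, and $F_{2k}\setminus F_k$, with index $k$, for powers of two $k<K$. A layer $Y$ of index $k$ has $\mathcal D(o\mathbf 1_Y)\le2T/k$. The class $\{h\mathbf 1_Y:h\in\mathcal H\}$ has pseudo-dimension at most $V=2kW^2/T$.

Take the cover of this class from Lemma A.4. Apply Lemma A.3 with $\eta=kW/T\le1$ to the losses on $Y$ of each cover element, and take a union bound. Then pass from the cover to all of $\mathcal H$, using the second part of Lemma A.4 and the Lipschitz property. Except with probability $2e^{-u}$, every $h\in\mathcal H$ satisfies

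$$\sum_t\mathbf 1_Y(x_t)\,\ell(h(x_t),r_t(x_t))\ge(1-\eta)\,\mathcal D(o\mathbf 1_Y)-\frac{C(V\Lambda+u)}\eta\ge\mathcal D(o\mathbf 1_Y)-C\Lambda W.$$

The last step uses $u\le C\Lambda W^2/T$. There are at most $2\Lambda$ layers, so these events fail with total probability at most $\delta/4$. Summing over the layers shows that every hypothesis has realized loss at least $\mathcal Do-C\Lambda^2W$. Together with (11), this proves the theorem. ∎

## 4 Lower Bounds

*Proof of Theorem 1.2.* Let $k=\min\{d,T\}$, and assume $k\ge1$. Take $r,r'\in\mathcal R$ and a set $S\subseteq\{r\ne r'\}$ of size $k$ that $\mathcal H$ shatters. Let $\mathcal D$ be uniform on $S$, and let each $r_t$ be an independent uniform choice from $\{r,r'\}$.

Each label is a fair bit independent of $(h_t,x_t)$, so the learner's expected loss is $T/2$. The best hypothesis has loss $T/2-\frac12\sum_{x\in S}|Z_x|$, where $Z_x=\sum_{t:\,x_t=x}(2r_t(x)-1)$.

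With $\mu=T/k\ge1$ we have $\mathbb EZ_x^2=\mu$ and $\mathbb EZ_x^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|Z_x|\ge(\mathbb EZ_x^2)^{3/2}/(\mathbb EZ_x^4)^{1/2}\ge\sqrt\mu/2$. The expected regret is therefore at least $\sqrt{kT}/4$. ∎

**Proposition 4.1.** *The mutual VC dimension of two binary classes is at most $d$. There is a pair with mutual VC dimension one for which every learner can be forced to have expected regret at least $T/4$.*

*Proof.* If $\mathcal R$ shatters a set, then two of its members disagree on all of that set. This gives the inequality. For the example, let $\mathcal H$ consist of the indicators of finite subsets of $\mathbb N$, and let $\mathcal R$ consist of the two constant functions. Then $d=\infty$, and Theorem 1.2 applies. ∎

**Proposition 4.2.** *For each $T$ there is a binary pair with $d=0$ on which every learner with $h_t\in\mathrm{conv}(\mathcal H)$ has expected regret $T/2$ under the absolute loss.*

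*Proof.* Let $\mathcal D$ be uniform on $[2T]$, let $\mathcal R=\{0\}$, and let $\mathcal H$ consist of the indicators of sets of size $T$. Every member of $\mathrm{conv}(\mathcal H)$ has expected loss $1/2$ per round. Some hypothesis vanishes on all $T$ sampled points. ∎

## A Deferred Proofs from Section 2

### A.1 Reference Lemmas

**Lemma A.1** (Sauer, 1972; Dudley, 1978; Haussler, 1992). *A set $G\subseteq\{0,1\}^n$ of VC dimension at most $V$ has at most $(n+1)^V$ elements. For every $w\in\mathbb R^n$ and independent uniform signs $\sigma_i$, it satisfies $\mathbb E\max_{g\in G}\sum_i\sigma_iw_ig_i\le C\sqrt V\,\|w\|_2$.*

**Lemma A.2** (Prékopa, 1973). *Integrating out some coordinates of a log-concave function gives a log-concave function.*

**Lemma A.3** (Adapted Chernoff bounds). *Let $Z_1,\dots,Z_T\in[0,1]$ be adapted, with conditional means $\mu_t$. Let $\eta\in(0,1]$ and $a>0$. Each of the following holds with probability at least $1-e^{-a}$:*

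$$\sum_tZ_t\le2\sum_t\mu_t+a,\qquad\sum_tZ_t\ge(1-\eta)\sum_t\mu_t-a/\eta.$$

This is Markov's inequality for the supermartingale $\exp(\xi\sum Z_t-(e^\xi-1)\sum\mu_t)$, with $\xi=1$ and $\xi=-\eta$.

**Lemma A.4** (Haussler, 1992). *Let $\mathcal G\subseteq[0,1]^{\mathcal X}$ have pseudo-dimension at most $V$, where $V\ge1$. Then $\mathcal G$ contains a $1/T$-cover of itself in $L_1(\mathcal D)$ of size at most $e^{CV\ln T}$. With probability at least $1-e^{-u}$, all $g,g'\in\mathcal G$ satisfy*

$$\sum_t|g(x_t)-g'(x_t)|\le2T\,\mathcal D|g-g'|+C(V\ln T+u).$$

The second part is Haussler's relative deviation bound, applied to the class of absolute differences.

**Lemma A.5** (OKK, Proposition 1.3). *Let $\ell$ take values in $[0,1]$ and be $1$-Lipschitz in its first argument, and let each $r_t$ be chosen before $x_t$ is drawn. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

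$$\Big|\sum_t\ell(h(x_t),r_t(x_t))-\sum_t\mathcal D\,\ell(h,r_t)\Big|\le C\Big(T\,\mathsf{rad}_T(\mathcal H)+\sqrt{T\log(T/\delta)}\Big).$$

### A.2 Proof of Lemma 2.1

Let $\Phi_t=q^{-1}\,\mathbb E\max_h\sum_{i\le t}\theta_ih(x_i)$, so that $\Phi_0=0$. Since $\mathbb E\theta_i=q(1-\varepsilon)y_i$, Jensen's inequality gives $\Phi_T\ge\max_h\sum_ty_th(x_t)-\varepsilon T$.

Fix $\theta_1,\dots,\theta_{t-1}$, and let $m$ be the margin at $x_t$. Adding a weight $w$ at $x_t$ changes the maximum by $(m+w)_+-m_+$, read as a limit when $m$ is infinite. Let $b\sim\mathrm{Exp}(1)$ and $l=1-e^{-m_+}$. The mean change is $l+e^{-|m|}$ for $w=b$, and $-l$ for $w=-b$.

The probability $q$ that $\kappa_t=1$ cancels the factor $q^{-1}$. Replacing $z_t$ by $y_t$ alters the mean change by at most $\varepsilon$, because they differ with probability $\varepsilon/2$. Since $p_t(x_t)=\mathbb E\,l^2$ and $l-l^2=\psi(m)$,

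$$\Phi_t-\Phi_{t-1}-y_tp_t(x_t)\le\varepsilon+\begin{cases}s_t(x_t)+v_t(x_t)&\text{if }y_t=1,\\-v_t(x_t)&\text{if }y_t=-1.\end{cases}$$

As $v_t\le s_t$, the right side is at most $\varepsilon+3r_t(x_t)s_t(x_t)-v_t(x_t)$. Sum over $t$. ∎

### A.3 Proof of Lemma 2.3

Start from $F_0=\emptyset$, and let $a_k=\sup_r\mathcal D(\{r\ne r_0\}\setminus F_k)$. Form $F_{k+1}$ by adding a set $\{r\ne r_0\}$ that contributes new mass at least $a_k/2$. The $a_k$ are nonincreasing, so $1\ge\mathcal D(F_k)\ge ka_k/2$.

Subsets of shattered sets are shattered. Hence a shattered subset of $F_k$ meets each of the $k$ added sets in at most $d$ points. ∎

### A.4 Proof of Lemma 2.4

We begin with an inequality in one variable.

**Lemma A.6.** *Let $f:\mathbb R\to[0,1]$ be nonincreasing and log-concave, and let $b\sim\mathrm{Exp}(1)$. Put $A=\mathbb Ef(-b)$, $B=\mathbb Ef(b)$ and $G=\mathbb E(1-b)f(b)$. Then, with $0/0=0$,*

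$$A-B\le4G+5\,\frac{(A-B)^2}{A+B}.$$

*Proof.* Monotonicity gives $G\ge0$ and $B\le f(0)\le A$. If $A\ge\frac32B$, then $A-B\ge(A+B)/5$, and the claim follows.

Suppose $A<\frac32B$. Then $B>0$, so $f$ is positive near $0$. A supporting line of $\ln f$ at $0$ gives $\nu\ge0$ with $f(w)\le f(0)e^{-\nu w}$ for all $w$. It follows that $(1+\nu)B\le f(0)$, so $\nu<1/2$, and then $(1-\nu)A\le f(0)$. Therefore

$$A-f(0)\le\nu A\le\tfrac32\nu B\le\tfrac32(f(0)-B).$$

The probability density $\pi(w)=f(w)e^{-w}/B$ on $[0,\infty)$ is log-concave, so $\pi(0)\pi(w+w')\le\pi(w)\pi(w')$. Integrating over $w,w'\ge0$ shows that its mean is at most $1/\pi(0)=B/f(0)$. Hence

$$G\ge B\big(1-B/f(0)\big)\ge\tfrac23(f(0)-B).$$

The two displays give $A-B\le\frac52(f(0)-B)\le4G$. ∎

*Proof of Lemma 2.4.* Give each index a *type*. It is *dropped* if $\kappa_i=0$. If $\kappa_i=1$, it is *randomized* when $z_i$ was drawn as a uniform sign, and *ordinary* otherwise. The last two types have probabilities $q\varepsilon$ and $q(1-\varepsilon)\ge q/2$.

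Let $\mu_i=-y_im_i$. When $\theta_i=y_iw$, every leader disagrees with the label $y_i$ if $w<\mu_i$, and agrees with it if $w>\mu_i$. We will use the identity $\mathbb E(1-b)\mathbf 1\{b<\mu\}=\chi(\mu)$.

*First bound.* Let $\hat h$ be a leader, and put $w_i=y_i(b_i-1)\mathbf 1\{i\text{ is ordinary}\}$. The identity gives $\mathbb E\,w_i\hat h(x_i)=q(1-\varepsilon)\alpha_i$. The $w_i$ are independent and centered, with $\mathbb Ew_i^2\le q$. Symmetrization and Lemma A.1 give

$$\frac q2\sum_{i\in I}\alpha_i\le\mathbb E\max_h\sum_{i\in I}w_ih(x_i)\le C\sqrt{Vq|I|}.$$

*Second bound.* Let $\mathcal T$ record all the types and all the weights outside $I$. For $i\in I$, let $\mathcal T_{-i}$ be the same record without the type of $i$. Given $\mathcal T$, the weights in $I$ are independent. Each is zero, a signed exponential variable or a Laplace variable, so each nonzero weight has a log-concave density.

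Let $\hat g$ be the restriction of a leader to $I$, with ties broken by a fixed order on the restrictions. It maximizes $c(g)+\sum_{j\in I}\theta_jg_j$, where $c(g)$ is the best score outside $I$ among hypotheses with restriction $g$. The set of weight vectors on $I$ for which a given $g$ wins is an intersection of halfspaces.

Fix $i\in I$. For each restriction $g$ that disagrees with $y_i$ at $i$, define

$$f_{i,g}(w)=\Pr(\hat g=g\mid\mathcal T_{-i},\ \theta_i=y_iw).$$

This function is nonincreasing, and it is log-concave by Lemma A.2. Define $A_{i,g}$, $B_{i,g}$ and $G_{i,g}$ from it as in Lemma A.6. For almost every $w$ we have $\sum_gf_{i,g}(w)=\Pr(\mu_i>w\mid\mathcal T_{-i})$. Consequently

$$\mathbb E\sum_g(A_{i,g}-B_{i,g})=\beta_i,\qquad\mathbb E\sum_gG_{i,g}=\alpha_i.$$

Lemma A.6 now gives

$$\beta_i\le4\alpha_i+5\,\mathbb EQ_i,\qquad\text{where }Q_i=\sum_g\frac{(A_{i,g}-B_{i,g})^2}{A_{i,g}+B_{i,g}}.\tag{12}$$

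Condition on $\mathcal T$, and suppose $i$ is randomized. Then $A_{i,g}$ and $B_{i,g}$ are the probabilities that $\hat g=g$ under the two values of $z_i$. Pinsker's inequality, applied to the law of $z_i$ given $\hat g$, shows that the mutual information between $z_i$ and $\hat g$ is at least $Q_i/4$.

The randomized signs in $I$ are independent. So these mutual informations sum to at most the entropy of $\hat g$, which is at most $V\ln(n+1)\le V\Lambda$.

Finally, $Q_i$ depends only on $\mathcal T_{-i}$, and $i$ is randomized with probability $q\varepsilon$ independently of $\mathcal T_{-i}$. Taking expectations gives $q\varepsilon\sum_{i\in I}\mathbb EQ_i\le4V\Lambda$. Summing (12) over $I$ completes the proof. ∎

### A.5 Proof of Lemma 2.5

By Lemma A.1, there are at most $(n+1)^{Kd}\le e^{2W\Lambda}$ choices of $g$. Also $\sum_Je^{-\Lambda|J|}=(1+e^{-\Lambda})^n\le e$. This proves the first claim.

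Fix a draw and a leader $\hat h$. Let $c(h)=\langle\theta,\hat h\rangle-\langle\theta,h\rangle\ge0$. With $\min\emptyset=\infty$,

$$m_\theta(x)=(2\hat h(x)-1)\,\min\{c(h):h(x)\ne\hat h(x)\}.\tag{13}$$

Call $i$ a *mistake* if $\kappa_i=1$, $x_i\in F$ and $z_i\ne2\hat h(x_i)-1$. Let $M$ be the set of mistakes with $|m_\theta(x_i)|\le\rho$, and let $M'$ be the set of other mistakes. Obtain $\theta'$ from $\theta$ by reversing the signs on $M'$. Then

$$c'(h):=\langle\theta',\hat h\rangle-\langle\theta',h\rangle=c(h)+2\sum_{i\in M'}b_i\mathbf 1\{h(x_i)\ne\hat h(x_i)\}\ge c(h).$$

So $\hat h$ is still a leader. If $c(h)\le\rho$, then (13) shows that $h$ agrees with $\hat h$ on $M'$, so $c'(h)=c(h)$. Applying (13) to both $\theta$ and $\theta'$, we see that they have the same truncated margin.

The vector $\theta'$ is the one produced by the code in which $g$ is the restriction of $\hat h$ and

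$$J=M\cup\{i:\kappa_i=1,\ x_i\notin F,\ z_i=1\}.$$

It remains to bound $\mathbb E|J|$, using the types and the variables $\mu_i$ of Appendix A.4. Randomized indices contribute at most $q\varepsilon n$. Ordinary indices with $x_i\notin F$ contribute at most $q\,|\{i:y_i=1,\ x_i\notin F\}|$. Almost surely, an ordinary index belongs to $M$ only if $b_i<\mu_i$ and $\rho\ge\mu_i-b_i$. Given $\mu_i\in(0,\infty)$, this has probability

$$\int_0^{\mu_i}e^{-b}e^{-(\mu_i-b)}\,db=\chi(\mu_i),$$

and for other values of $\mu_i$ it has probability zero. So these indices contribute at most $q\sum_i\alpha_i$. ∎

### A.6 Proof of Lemma 2.6

For $f:\mathcal X\to[0,1]$ we have $\mathcal De^{f}\le e^{2\mathcal Df}$ and $\mathcal De^{-f}\le e^{-\mathcal Df/2}$. Define

$$Z=\max_f\Big[\sum_{i\in P}f(x_i)-2|P|\,\mathcal Df-\mathrm{len}(f)\Big],\qquad Z'=\max_f\Big[\tfrac12|P|\,\mathcal Df-\sum_{i\in P}f(x_i)-\mathrm{len}(f)\Big].$$

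Neither variable involves the labels. Given $\Xi$ and the features outside $P$, the family is fixed and the features in $P$ are i.i.d. Bounding each maximum by a sum shows that $e^Z$ and $e^{Z'}$ have mean at most $1$, jointly over $\Xi$ and the features. By Jensen's and Markov's inequalities, $\mathbb E_\Xi Z\le u$ and $\mathbb E_\Xi Z'\le u$, except with probability $2e^{-u}$ over the features.

It remains to replace $|P|$ by its mean. We have $\mathrm{Var}|P|\le\gamma n$, and $(w-a)_+\le w^2/(4a)$ for $a>0$. Hence

$$\mathbb E(|P|-2\gamma n)_+\le\tfrac14,\qquad\mathbb E(\tfrac12\gamma n-|P|)_+\le\tfrac12.$$

Since $0\le\mathcal Df\le1$, inequalities (2) and (3) follow for every selection rule. ∎

### A.7 Proof of Lemma 2.7

Write $U\phi=\mathbb E[\phi(\kappa)\mid P]$ and $p=1+1/\Lambda$. We claim that every $\phi\ge0$ satisfies

$$\|U\phi\|_\Lambda\le\|\phi\|_p.\tag{14}$$

First let $n=1$. Normalize so that $\mathbb E\phi=1$, and write $\phi(0)=1+w$, where $-1\le w\le q/(1-q)$. Then $Y=U\phi-1$ equals $w$ with probability $\gamma$, and $-w\gamma/(1-\gamma)$ otherwise. So $\mathbb EY=0$, $\mathbb EY^2\le2\gamma w^2$ and $\Lambda Y\le1$. Using $e^a\le1+a+a^2$ for $a\le1$,

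$$\ln\|U\phi\|_\Lambda\le\frac1\Lambda\ln\mathbb Ee^{\Lambda Y}\le2\Lambda\gamma w^2=\frac{w^2}{2\Lambda}.$$

On the other side, Jensen's and Pinsker's inequalities give

$$\ln\|\phi\|_p\ge\frac{p-1}p\,\mathbb E[\phi\ln\phi]\ge\frac{2(1-q)^2w^2}{\Lambda+1}\ge\frac{w^2}{2\Lambda}.$$

This proves (14) for one coordinate. The pairs $(\mathbf 1\{i\in P\},\kappa_i)$ are independent and $p\le\Lambda$. So (14) extends to all $n$ by the standard tensorization argument (Beckner, 1975): apply it in one coordinate, exchange the two norms by Minkowski's integral inequality, and use induction.

Now let $0\le\phi\le1$ and $a=\max\{\mathbb E\phi,\,1/T\}$. Then $\|\phi\|_p\le a^{\Lambda/(\Lambda+1)}\le ea$. By (14) and Markov's inequality, $\Pr(U\phi>e^2a)\le e^{-\Lambda}\le1/T$. Since $U\phi\le1$,

$$\mathbb E(U\phi-e^2\,\mathbb E\phi)_+\le\frac{e^2+1}T\le\frac9T.\qquad∎$$
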